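# Monotonic Estimators, Zonal Polynomials and the Optimality of Reduced Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S:p\times p$ be a symmetric statistic whose density is a series of zonal polynomials with nonnegative coefficients. Examples are the Wishart, multivariate $F$ and noncentral Wishart distributions, and multivariate regression with unknown error covariance. We prove that each zonal polynomial, taken separately, orders the eigenvectors of $S$ and their exterior products stochastically with respect to those of the parameter. Two finite sample results follow, for every $p$ and every population spectrum. Monotonic estimators form a complete class of equivariant estimators under the entropy loss and many others. Among invariant procedures, the reduced rank regression subspace is minimax, admissible and uniformly best equivariant.

Key words: zonal polynomial, monotonic, minimax, admissible, reduced rank regression, canonical variates.

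## 1. Introduction.

In this paper we study the estimation of a symmetric matrix $\Sigma=V\operatorname{diag}(\lambda)V^t$, and of its leading eigenspaces, from a symmetric statistic $S=R\operatorname{diag}(\ell)R^t$. Here $V$ and $R$ are orthogonal of order $p\ge2$ and the eigenvalues are in nonincreasing order. An orthogonally equivariant estimator can be written
$$\hat\Sigma=R\operatorname{diag}(\varphi(\ell))R^t. \tag{1.1}$$
Following Perron (1990) we call it monotonic if $\varphi_1\ge\dots\ge\varphi_p$.

Perron adopted this condition as a natural one and constructed monotonic minimax estimators for the $2\times2$ Wishart distribution. Sheena and Takemura (1992) showed that it is necessary for admissibility in the Wishart model with the entropy loss, where the loss and the log likelihood involve the same matrix $\Sigma^{-1}$. Sheena (2005) conjectured the same conclusion for other orthogonally invariant families. He reduced it to an inequality for integrals of zonal polynomials, which he proved for $p=2$.

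The same question arises whenever the first $k$ sample eigenvectors are retained, as in reduced rank regression (Anderson 1951) and canonical correlation analysis. The justifications of these two procedures known to us are asymptotic or hold up to constants (cf. Anderson 1999, Cai and Zhang 2018).

The purpose of this article is to settle both questions by one inequality. Fix $1\le r\le p$ and let $I,J,K$ denote $r$-element subsets of $[p]=\{1,\dots,p\}$. Write $I\le J$ if, for each $m$, the $m$th smallest element of $I$ is at most that of $J$. A vector $f=(f_I)$ is *decreasing* if $f_I\ge f_J$ whenever $I\le J$. A matrix is *monotone* if it maps decreasing vectors to decreasing vectors (cf. Daley 1968). For $U$ orthogonal let $D_r(U)$ be the doubly stochastic matrix of squared minors $\det(U_{IJ})^2$. Define
$$N_\kappa(a,b)=\int C_\kappa(AUBU^t)\,D_r(U)\,dU, \tag{1.2}$$
where $A=\operatorname{diag}(a)$, $B=\operatorname{diag}(b)$, $C_\kappa$ is the zonal polynomial of the partition $\kappa$, and $dU$ is the Haar probability on $O(p)$.

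In section 2 we prove that $N_\kappa(a,b)$ is monotone whenever $a$ and $b$ are nonnegative and nonincreasing. For $r=1$ this says that $\sum_{j\le k}\int C_\kappa(AUBU^t)U_{ij}^2\,dU$ is nonincreasing in $i$. Estimators of $\Sigma$ are studied in section 3 and subspaces in section 4. Treating each $\kappa$ separately gives access to the noncentral and regression models. Taking $r\ge2$ gives access to losses involving determinants.

The proof has three steps. A maximum principle handles the exponential kernel. A factorization into plane rotations handles the leading term of $C_\kappa$. A contraction argument, based on averaging over Wishart matrices, then passes from these two cases to $C_\kappa$ itself.

## 2. Properties of $N_\kappa$.

Write $D=D_r$, and let $\wedge U=(\det U_{IJ})$ be the $r$th compound of $U$. The monotone matrices form a closed convex cone which is stable under multiplication. If $\epsilon$ is diagonal with independent random signs, the Cauchy–Binet formula gives
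$$E\,D(U\epsilon U')=D(U)D(U'). \tag{2.1}$$

Let $s_{ij}$ be the transposition of $i$ and $j$, acting by $(s_{ij}f)_I=f_{s_{ij}I}$, and let $s_i=s_{i,i+1}$. We say that $f$ is *decreasing at $i$* if $f_I\ge f_{s_iI}$ whenever $i\in I$ and $i+1\notin I$. It is *increasing at $i$* if $-f$ is decreasing at $i$. A vector is decreasing if and only if it is decreasing at every $i$. Put
$$\omega(f)=\max_{I\le J}(f_J-f_I),$$
which is nonnegative and vanishes exactly on the decreasing vectors.

For $x_1>\dots>x_p$ define
$$Q=Q(x)=\sum_{i<j}c_{ij}(s_{ij}-1),\qquad c_{ij}=(x_i-x_j)^{-2}.$$
For $r=1$ this is the generator of the eigenvector moment flow of Bourgade and Yau (2017). For general $r$ it is the fermionic version of Benigni (2021).

**Lemma 2.1.** If $I\le J$ and $f_J-f_I=\omega(f)$, then $(Qf)_J\le(Qf)_I$.

**Proof.** We first show that $1+hQ$ is monotone for small $h>0$. Let $g$ be decreasing, $i\in K$, $i+1\notin K$, $K'=s_iK$ and $d=g_K-g_{K'}\ge0$. Consider the contributions to $(Qg)_K-(Qg)_{K'}$. The pair $\{i,i+1\}$ contributes $-2c_{i,i+1}d$. A pair $\{m,m'\}$ disjoint from it contributes at least $-c_{mm'}d$.

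For $m\ne i,i+1$ the pairs $\{m,i\}$ and $\{m,i+1\}$ together contribute
$$c(g_{K''}-g_K)-c'(g_{K''}-g_{K'}), \tag{2.2}$$
where
$$(K'',c,c')=\begin{cases}(s_{mi}K,\ c_{mi},\ c_{m,i+1})&\text{if } m\notin K,\\ (s_{m,i+1}K,\ c_{m,i+1},\ c_{mi})&\text{if } m\in K.\end{cases}$$
Checking $m<i$ and $m>i+1$ in each case, we find that either $K''\le K$ and $c\ge c'$, or $K''\ge K'$ and $c\le c'$. Expression (2.2) equals both
$$(c-c')(g_{K''}-g_K)-c'd\quad\text{and}\quad(c'-c)(g_{K'}-g_{K''})-cd,$$
so it is at least $-\min(c,c')d$. Hence $(Qg)_K-(Qg)_{K'}\ge-Cd$, where $C$ is twice the sum of all the rates. Therefore $M=1+hQ$ is stochastic and monotone for $0<h\le1/C$.

Now $\bar f_K=\max_{K'\ge K}f_{K'}$ is decreasing and $0\le\bar f-f\le\omega(f)$. It follows that
$$(Mf)_J-(Mf)_I\le(M\bar f)_J-(M\bar f)_I+\omega(f)\le f_J-f_I,$$
which is the assertion. QED.

**Proposition 2.1.** (exponential kernel). If $a$ and $b$ are nonincreasing real vectors, then $\int\operatorname{etr}(AUBU^t)D(U)\,dU$ and its transpose are monotone.

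**Proof.** Transposition exchanges $a$ and $b$, so we treat the first matrix only. By continuity assume that $a$ and $b$ lie in $\mathcal W=\{x:x_1>\dots>x_p\}$.

Let $f$ be decreasing and let $\eta\ge0$ be continuous with compact support in $\mathcal W$. On the symmetric matrices, with the trace inner product, define
$$G(0,U\operatorname{diag}(y)U^t)=\eta(y)\,(\wedge U)\operatorname{diag}(f)(\wedge U)^t,\qquad y_1\ge\dots\ge y_p.$$
This function is well defined, continuous and compactly supported. Let $G(t,\cdot)$ be its convolution with the heat kernel, so that $\partial_tG=\nabla^2G$. For orthogonal $H$ we have
$$G(t,HXH^t)=(\wedge H)G(t,X)(\wedge H)^t. \tag{2.3}$$
Taking sign matrices for $H$ shows that $G(t,\operatorname{diag}(x))$ is diagonal. Call its diagonal $g(t,x)$.

Next take for $H$ the rotation through $\theta$ in the plane $(i,j)$. With $d=x_i-x_j$ and the matrix units $E_{ij}$,
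$$H\operatorname{diag}(x)H^t=\operatorname{diag}(x)+\theta d(E_{ij}+E_{ji})-\theta^2d(E_{ii}-E_{jj})+O(\theta^3).$$
The right side of (2.3) has diagonal $g+\sin^2\theta\,(s_{ij}-1)g$. Comparing the terms in $\theta^2$, the second derivative of $G$ along $(E_{ij}+E_{ji})/\sqrt2$ has diagonal $d^{-1}(\partial_i-\partial_j)g+d^{-2}(s_{ij}-1)g$. Thus, on $\mathcal W$,
$$\partial_tg=\mathcal Ag+Q(x)g,\qquad \mathcal A=\sum_i\partial_i^2+\sum_{i<j}\frac{\partial_i-\partial_j}{x_i-x_j}.$$

The polynomial $\pi(x)=\prod_{i<j}(x_i-x_j)$ is harmonic and $\mathcal Au=\pi^{-1}\operatorname{div}(\pi\nabla u)$. Hence $\mathcal A\log\pi=0$. Also $\mathcal A|x|^2=p(p+1)$. Choose $C$ so that
$$\psi=|x|^2-\log\pi(x)+(p^2+p+1)t+C$$
is nonnegative. Then $(\partial_t-\mathcal A)\psi=1$, and $\psi\to\infty$ at infinity and at the boundary of $\mathcal W$.

Suppose that $\omega(g)-\varepsilon\psi$ is positive somewhere on $[0,1]\times\mathcal W$ for some $\varepsilon>0$. Since $g$ is bounded and $\omega(g(0,x))=0$, the maximum is attained at a point with $t>0$. Choose $I\le J$ attaining $\omega(g)$ there. The function $u=g_J-g_I-\varepsilon\psi$ is maximal at the same point, so $(\partial_t-\mathcal A)u\ge0$. But Lemma 2.1 gives
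$$(\partial_t-\mathcal A)u=(Qg)_J-(Qg)_I-\varepsilon<0.$$
This contradiction shows that $g(t,x)$ is decreasing for $t\le1$.

Finally, $g(1/2,a)$ is a positive multiple of
$$\int\eta(y)\pi(y)e^{-|y|^2/2}\int\operatorname{etr}(AU\operatorname{diag}(y)U^t)D(U)f\,dU\,dy.$$
Let $\eta$ concentrate at $b$. QED.

When the components of $a$ and of $b$ are widely separated, $N_\kappa(a,b)$ is nearly proportional to
$$N_\kappa^\infty=\int\prod_{j=1}^p\det(U_{[j][j]})^{2(\kappa_j-\kappa_{j+1})}D(U)\,dU,\qquad\kappa_{p+1}=0.$$
We compute this matrix by a factorization in the manner of Gindikin and Karpelevich (1962).

**Proposition 2.2.** (leading term). The matrix $N_\kappa^\infty$ is monotone.

**Proof.** Put $z_j=2\kappa_j-j$, so that $z_j-z_{j+1}\ge1$, and put $\tau_i(u)=(1+us_i)/(1+u)$.

**(Factorization).** Let $U'$ be $U$ with its rows reversed. Up to sign, the leading minors of $U$ are the lower left minors $m_j(U')$ of order $j$. Let $\rho_i$ be the rotation through $\theta_i$ in the plane $(i,i+1)$. Under Haar measure we may write
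$$U'=Z\,(1\oplus U''),\qquad Z=\rho_{p-1}\cdots\rho_1.$$
Here $U''$ is Haar on $O(p-1)$, $\theta_i$ has density proportional to $|\sin\theta_i|^{p-1-i}$ on the circle, and all these are independent. This is just the use of spherical coordinates for the first column.

Define $v_p=\mathbf e_p$ and $v_i=\cos\theta_i\,\mathbf e_i+\sin\theta_i\,v_{i+1}$, where the $\mathbf e_i$ are the coordinate vectors. Then
$$Z\mathbf e_1=v_1,\qquad Z\mathbf e_{i+1}=-\sin\theta_i\,\mathbf e_i+\cos\theta_i\,v_{i+1}.$$
In the last $j$ rows of $Z$, the first $p-j+1$ columns are therefore proportional. Only the column set $\{1,p-j+2,\dots,p\}$ of $Z$ survives in the Cauchy–Binet expansion of $m_j(U')$. As $Z$ is orthogonal, the corresponding minor of $Z$ equals its complementary minor up to sign, and the latter is triangular. Hence
$$|m_j(U')|=|m_{j-1}(U'')|\prod_{i\le p-j}|\sin\theta_i|,\qquad m_0=1.$$

Under the weight defining $N_\kappa^\infty$, the angles and $U''$ thus remain independent. The density of $\theta_i$ becomes proportional to $|\sin\theta_i|^{u-1}$ with $u=z_1-z_{p+1-i}$. The matrix $U''$ carries the weight belonging to $(\kappa_2,\dots,\kappa_p)$. Such an angle has $E\sin^2\theta_i=u/(1+u)$ and $E\sin\theta_i\cos\theta_i=0$, so
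$$E\,D(\rho_iH)=\tau_i(u)D(H)\quad\text{for fixed }H. \tag{2.4}$$

Associate a matrix $T_w$ with each arrangement $w=(w_1,\dots,w_p)$ of $[p]$ as follows. For the increasing arrangement $T_w=1$. Exchanging adjacent entries $w_i<w_{i+1}$ multiplies $T_w$ on the left by $\tau_i(z_{w_i}-z_{w_{i+1}})$.

The result does not depend on the sequence of exchanges. Indeed, any two reduced words of a permutation are related by commutation and braid moves. The matrices $\tau_i$ and $\tau_j$ commute for $|i-j|>1$, and expansion verifies the relation of Yang (1967),
$$\tau_i(u)\tau_{i+1}(u+v)\tau_i(v)=\tau_{i+1}(v)\tau_i(u+v)\tau_{i+1}(u).$$

The factors $\rho_1,\dots,\rho_{p-1}$ correspond to moving the entry $1$ of $(1,p,p-1,\dots,2)$ to the end. Factoring $U''$ in the same way and applying (2.4) repeatedly, we obtain $E\,D(U')=T_{(p,\dots,1)}$ under the normalized weight.

**(Order).** Let $f$ be decreasing. We claim that $T_wf$ is decreasing at $i$ if $w_i<w_{i+1}$, and increasing at $i$ if $w_i>w_{i+1}$. We use induction on the number of inversions of $w$, the case of no inversion being the hypothesis.

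If $w_i>w_{i+1}$, then $T_w=\tau_i(u)T_{w'}$ with $u\ge1$, and $T_{w'}f$ is decreasing at $i$. The claim follows from
$$(1-s_i)\tau_i(u)=\frac{1-u}{1+u}(1-s_i).$$

If $w_i<w_{i+1}$, choose $j$ with $w_j>w_{j+1}$. When $|i-j|>1$ we undo the exchange at $j$ and note that $\tau_j$ preserves the property of being decreasing at $i$.

When $|i-j|=1$, let $w'$ be obtained by sorting the three entries involved. By induction $T_{w'}f$ is decreasing at $i$ and at $j$. The two possible patterns of these entries in $w$ give
$$T_w=\tau_j(u)T_{w'}\quad\text{or}\quad T_w=\tau_j(u)\tau_i(v)T_{w'}\ \text{ with } u>v\ge1.$$
The orbits of subsets under $s_i$ and $s_j$ have one or three elements. On an orbit of three elements, list the values of $T_{w'}f$ as $(y_1,y_2,y_3)$, so that $s_i$ exchanges the first two and $s_j$ the last two. This triple is ordered, and after a change of sign we may assume $y_1\ge y_2\ge y_3$. We must show that the first value remains at least the second.

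This is clear for $\tau_j(u)$ alone. For $\tau_j(u)\tau_i(v)$ the first value becomes $y_2+(y_1-y_2)/(1+v)$. The second becomes at most
$$\frac{y_1+uy_3}{1+u}\le y_2+\frac{y_1-y_2}{1+u}.$$
Since $u>v$, the claim follows.

Thus $T_{(p,\dots,1)}f$ is increasing at every $i$. Reversing the rows reverses the order of the subsets, so $N_\kappa^\infty f$ is decreasing. QED.

In order to combine these propositions we need two standard facts. For $s\in\mathbb R^p$, with $s_{p+1}=0$, and $X$ positive definite, let
$$\phi_s(X)=\int\prod_{j=1}^p\det\big((HXH^t)_{[j][j]}\big)^{s_j-s_{j+1}}\,dH.$$
Let $e_j$ be the $j$th elementary symmetric function of the eigenvalues, and put $e^\mu=\prod_je_j^{\mu_j-\mu_{j+1}}$.

**(Z1)** $C_\kappa$ is a positive multiple of $\phi_\kappa$ (Faraut and Korányi 1994, chapter XI).

**(Z2)** $C_\kappa$ is a positive multiple of $e^\kappa$ plus a linear combination of the $e^\mu$, where $\mu$ ranges over the partitions of $|\kappa|$ strictly below $\kappa$ in the dominance order (Macdonald 1995, sections I.2 and VII.2).

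Fix $n\ge p$ and let $Y\sim W_p(A,n)$. The Bartlett decomposition gives, when all $s_j>-1/2$,
$$E\,\phi_s(Y)=\gamma_s\phi_s(A),\qquad \gamma_s=\prod_{j=1}^p\frac{2^{s_j}\Gamma(s_j+(n-j+1)/2)}{\Gamma((n-j+1)/2)}. \tag{2.5}$$
Applying this to $X^{1/2}YX^{1/2}$ and using (Z1), we get
$$E\,C_\kappa(YX)=\gamma_\kappa C_\kappa(AX). \tag{2.6}$$

**Theorem 2.1.** (monotonicity property). Let $\kappa$ have at most $p$ parts and let $1\le r\le p$. If $a$ and $b$ are nonnegative and nonincreasing, then $N_\kappa(a,b)$ and its transpose $N_\kappa(b,a)$ are monotone.

**Proof.** By continuity assume $a_p,b_p>0$. Let $\delta(a,b)$ be the distance from $N_\kappa(a,b)$ to the cone of monotone matrices, in the norm $\max_I\sum_J|N_{IJ}|$. We shall prove that $\delta=0$.

**(Averaging).** Write $Y\sim W_p(A,n)$ as $H\operatorname{diag}(y)H^t$ with $y$ ordered. Insert (2.6) in (1.2) and replace $U$ by $H\epsilon U$. By (2.1),
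$$\gamma_\kappa N_\kappa(a,b)=E\{M(a,y)N_\kappa(y,b)\},\qquad M(a,y)=E\{D(H)\mid y\}.$$
Given $y$, the density of $H$ is proportional to $\operatorname{etr}(-A^{-1}H\operatorname{diag}(y)H^t/2)$. By Proposition 2.1, the doubly stochastic matrix $M(a,y)$ and its transpose are monotone.

Treat $b$ in the same way, using the eigenvalues $y'$ of an independent $W_p(B,n)$ matrix. Then
$$\gamma_\kappa^2N_\kappa(a,b)=E\{M(a,y)N_\kappa(y,y')M(b,y')^t\}.$$
The distance to the cone is convex and positively homogeneous. It is not increased by multiplication, on either side, by a monotone stochastic matrix. Therefore
$$\gamma_\kappa^2\,\delta(a,b)\le E\,\delta(y,y'). \tag{2.7}$$

**(A first bound).** Write $a^s=\prod_ja_j^{s_j}$ and $t=\sum_{i<p}(a_{i+1}/a_i+b_{i+1}/b_i)$. The Cauchy–Binet formula gives
$$e_j(AUBU^t)=a_1\cdots a_j\,b_1\cdots b_j\,\{\det(U_{[j][j]})^2+O(t)\},$$
uniformly in $a$, $b$ and $U$. If $\mu$ is strictly below $\kappa$, then $a^\mu/a^\kappa$ is a nonempty product of ratios $a_{i+1}/a_i$, so it is at most $\min(1,t)$. The same holds for $b$. By (Z2),
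$$N_\kappa(a,b)=a^\kappa b^\kappa\{cN_\kappa^\infty+O(t)\},\qquad c>0.$$
Proposition 2.2 now gives $\delta(a,b)=O(a^\kappa b^\kappa t)$.

Let $\kappa(i)=\kappa-(\mathbf e_i-\mathbf e_{i+1})/4$, so that $a^\kappa a_{i+1}/a_i\le a^{\kappa(i)}$. For every $s$ we also have $a^s=O(\phi_s(A))$. To see this, restrict the integral defining $\phi_s$ to a fixed neighborhood of the identity and use
$$\det(H_{[j][j]})^2\le\frac{\det((HAH^t)_{[j][j]})}{a_1\cdots a_j}\le1.$$
Consequently there is a least finite constant $C\ge0$ such that, for all $a$ and $b$,
$$\delta(a,b)\le C\sum_{i<p}\{\phi_{\kappa(i)}(A)\phi_\kappa(B)+\phi_\kappa(A)\phi_{\kappa(i)}(B)\}. \tag{2.8}$$

**(Contraction).** Insert (2.8) in (2.7) and use (2.5). We find that (2.8) also holds with the constant $C\max_i\gamma_{\kappa(i)}/\gamma_\kappa$. Now
$$\frac{\gamma_{\kappa(i)}}{\gamma_\kappa}=\frac{\Gamma(\alpha-1/4)\,\Gamma(\beta+1/4)}{\Gamma(\alpha)\,\Gamma(\beta)},$$
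where $\alpha=\kappa_i+(n-i+1)/2$ and $\beta=\kappa_{i+1}+(n-i)/2$. Since $\alpha-\beta\ge1/2$ and $\log\Gamma$ is strictly convex, each ratio is less than one. Hence $C=0$. QED.

## 3. Properties of monotonic estimators.

An *orbit* is the set of all $\Sigma$ with given eigenvalues $\lambda$. Parameter sets will be unions of orbits. Estimators may be randomized. When $\ell$ has ties, $R$ is chosen uniformly among the possible matrices.

We call a model *zonal* if the density of $S$, with respect to an orthogonally invariant measure, is
$$\sum_\kappa c_\kappa C_\kappa(AUBU^t),\qquad U=V^tR. \tag{3.1}$$
Here $c_\kappa$, $a$ and $b$ depend only on $(\lambda,\ell)$. All the $c_\kappa$ are nonnegative, and those with $|\kappa|\le1$ are positive. The vectors $a$ and $b$ are nonnegative and nonincreasing, with the same ties as $\lambda$ and $\ell$ respectively.

The following models are zonal. The expansions used are in James (1964) and Muirhead (1982, chapter 7), and $(\nu)_\kappa=\prod_j(\nu-(j-1)/2)_{\kappa_j}$. Positive factors depending only on $(\lambda,\ell)$ are omitted.

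**(a) Wishart, with any $n\ge1$.** The density is $\operatorname{etr}(-\Sigma^{-1}S/2)$. Take $a_i=(\lambda_p^{-1}-\lambda_i^{-1})/2$, $b=\ell$ and $c_\kappa=1/|\kappa|!$.

**(b) Multivariate $F$, with $n_1,n_2\ge p$.** The density is $\det(\Sigma^{-1}+S^{-1})^{-\nu}$ with $\nu=(n_1+n_2)/2$. Take $a_i=(\ell_p^{-1}+\lambda_i^{-1})^{-1}$ and $b_j=\ell_p^{-1}-\ell_j^{-1}$. The density becomes $\det(I_p-AUBU^t)^{-\nu}$ with $a_1b_1<1$, so $c_\kappa=(\nu)_\kappa/|\kappa|!$.

**(c) Noncentral Wishart.** Let $Y:p\times q$ have independent normal entries with unit variance and mean matrix $\Theta$. Put $S=YY^t$ and $\Sigma=\Theta\Theta^t$. Relative to $\Theta=0$ the density is ${}_0F_1(q/2;\Sigma S/4)$. Thus $a=\lambda$, $b=\ell$ and $c_\kappa^{-1}=4^{|\kappa|}(q/2)_\kappa|\kappa|!$. Here and in (d) the sum is over partitions with at most $\min(p,q)$ parts.

**(d) Regression with unknown error covariance.** Let $Y=X\Theta+\mathcal E$, where $Y:n\times q$, $X:n\times p$, $X^tX=I_p$ and $n\ge p+q$. The rows of $\mathcal E$ are independent $N_q(0,\Psi)$, with $\Psi$ nonsingular and unknown. Put
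$$\Sigma=\Theta\Psi^{-1}\Theta^t,\qquad S=X^tY(Y^tY)^{-1}Y^tX.$$
In this model we consider only *invariant* procedures, meaning those unchanged by nonsingular linear transformations of the responses. They depend on $Y$ through its column space.

To find the density of that space we may assume $\Psi=I_q$. Write $Y=Y_0HW^{1/2}$, where $Y_0$ is a chosen orthonormal basis of the space and $W=Y^tY$. Under $\Theta=0$ the three factors are independent, $H$ is Haar on $O(q)$ and $W\sim W_q(I_q,n)$. Averaging the likelihood ratio $\operatorname{etr}(\Theta^tX^tY)$ over $H$ gives ${}_0F_1(q/2;W\Theta^tS\Theta/4)$. Averaging over $W$ by (2.6) gives
$$\sum_\kappa\frac{(n/2)_\kappa}{(q/2)_\kappa}\,\frac{C_\kappa(\Sigma S)}{2^{|\kappa|}|\kappa|!}.$$
Thus $S$ is sufficient for the invariant experiment, and the model is zonal.

The risk of an equivariant estimator is constant on each orbit. It therefore equals the Bayes risk when $\lambda$ is fixed and $V$ is Haar distributed (cf. Yekutieli et al. 2026 for the Wishart case). Posterior expectations below refer to this prior.

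**Lemma 3.1.** In a zonal model let $M_r=E\{D_r(V^tR)\mid\ell,R\}$. Then $M_r^t$ is monotone, and for every orthogonal $Z$
$$E\{D_r(V^tZ)\mid\ell,R\}=M_rD_r(R^tZ).$$
If $\lambda$ and the decreasing vector $f\in\mathbb R^p$ are both nonconstant, then $(M_1^tf)_j>(M_1^tf)_{j+1}$ whenever $\ell_j>\ell_{j+1}$.

**Proof.** The posterior density of $U$ is proportional to (3.1), whose terms are nonnegative by (Z1). Hence $M_r$ is a positive multiple of $\sum c_\kappa N_\kappa(a,b)$, and Theorem 2.1 applies. The density is unchanged by $U\mapsto U\epsilon$, so the displayed identity follows from (2.1).

For $r=1$, Schur orthogonality on the symmetric matrices of trace zero gives
$$N_{(1)}(a,b)_{ij}=\bar a\,\bar b+\frac{2(a_i-\bar a)(b_j-\bar b)}{(p-1)(p+2)},$$
where bars denote averages. Since $\sum_if_i(a_i-\bar a)>0$, this term makes the inequality strict. QED.

The next lemma allows comparison with estimators that do not use the sample eigenvectors. Its rank argument is familiar from algebraic shifting (cf. Kalai 2002).

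**Lemma 3.2.** If $f$ and $g$ are decreasing and $Z$ is orthogonal, then $f^tD_r(Z)g\le f^tg$.

**Proof.** Adding constants to $f$ or $g$ changes both sides equally. We may therefore assume that $f$ and $g$ are indicators of families $\mathcal I$ and $\mathcal J$ which are closed downwards. The left side is then the sum of squares of the block of $\wedge Z$ with rows $\mathcal I$ and columns $\mathcal J$. This block is a contraction, so the sum is at most its rank.

Suppose that a matrix factors as $T_-T_+$, with $T_-$ lower and $T_+$ upper triangular. Then $\det((T_-)_{IK})\det((T_+)_{KJ})$ vanishes unless $K\le I$ and $K\le J$. By the Cauchy–Binet formula, the corresponding block of its compound has rank at most $|\mathcal I\cap\mathcal J|=f^tg$. Such matrices are dense, so the rank bound holds for $Z$ as well. QED.

Write an arbitrary estimate as $\hat\Sigma=Z\operatorname{diag}(\varphi)Z^t$, now with $\varphi$ nonincreasing. We call a nonnegative loss *ordered* if it is a finite sum
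$$L(\Sigma,\hat\Sigma)=\alpha(\lambda,\varphi)-\sum_mf_m^tD_{r_m}(V^tZ)g_m, \tag{3.2}$$
where the $f_m$ and $g_m$ are decreasing vectors depending only on $(\lambda,\varphi)$.

With $r=1$ we obtain the losses
$$\alpha(\lambda,\varphi)-\operatorname{tr}\{f(\Sigma)g(\hat\Sigma)\},\qquad f,g\text{ strictly increasing functions}. \tag{3.3}$$
These include the entropy loss $\operatorname{tr}(\Sigma^{-1}\hat\Sigma)-\log\det(\Sigma^{-1}\hat\Sigma)-p$ and the same loss with its arguments exchanged. They also include $\operatorname{tr}\{h(\hat\Sigma)-h(\Sigma)\}^2$ for every strictly monotone $h$.

An example using all values of $r$ is the exponentiated Rényi divergence
$$\frac{\det((1-t)\Sigma+t\hat\Sigma)}{(\det\Sigma)^{1-t}(\det\hat\Sigma)^t}-1,\qquad0<t<1.$$
It takes the form (3.2) on expanding the numerator in the $e_r(\Sigma^{-1}\hat\Sigma)$.

**Theorem 3.1.** (rearrangement property). Consider a zonal model and an ordered loss. Let $\hat\Sigma$ be any estimator, with ordered eigenvalues $\varphi$, and put $\hat\Sigma^*=R\operatorname{diag}(\varphi)R^t$. On every orbit the average risk of $\hat\Sigma^*$ is at most that of $\hat\Sigma$. If $\hat\Sigma$ is equivariant, the inequality holds at every $\Sigma$.

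**Proof.** By Lemmas 3.1 and 3.2, each term of the sum in (3.2) has posterior expectation
$$(M_r^tf)^tD_r(R^tZ)g\le(M_r^tf)^tg.$$
The right side is the value for $Z=R$, which proves the first assertion. If $\hat\Sigma$ is equivariant then so is $\hat\Sigma^*$, and both risks are constant on orbits. QED.

**Corollary 3.1.** In a zonal model with an ordered loss, every equivariant minimax estimator has a monotonic minimax rearrangement. Under a loss (3.3), suppose that an estimator (1.1) has finite risk and fails to be monotonic with positive probability. Then its rearrangement has strictly smaller risk at every nonscalar $\Sigma$. Under the entropy loss it is also dominated by its least squares isotonic regression.

**Proof.** The first assertion is immediate. For an estimator (1.1), the part of the posterior loss which depends on the order of the $\varphi_j$ is $-\sum_jm_jg(\varphi_j)$, where $m_j=\sum_i(M_1)_{ij}f(\lambda_i)$. If $\varphi_j<\varphi_{j+1}$, equivariance forces $\ell_j>\ell_{j+1}$, and Lemma 3.1 gives $m_j>m_{j+1}$. Sorting therefore gives a strict improvement.

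Under the entropy loss the posterior loss is $-\sum_j(m_j\varphi_j+\log\varphi_j)$ plus a constant. The nonincreasing isotonic regression preserves $\sum_j\varphi_j$ and lowers no partial sum. By summation by parts it does not lower $\sum_jm_j\varphi_j$. Since it averages over blocks, it strictly raises $\sum_j\log\varphi_j$ whenever it changes $\varphi$. QED.

Some restriction on the loss is necessary, even in the Wishart model.

**Proposition 3.1.** Let $S\sim W_p(\Sigma,n)$ with $n\ge p$. Under the quadratic loss $\operatorname{tr}(\Sigma^{-1}\hat\Sigma-I_p)^2$ there is an admissible estimator (1.1) for which $\varphi_1<\dots<\varphi_p$ with positive probability.

**Proof.** Put prior mass $1-\varepsilon$ at $I_p$, and spread mass $\varepsilon$ uniformly on the orbit of a nonconstant $\lambda$ close to $(4,\dots,4)$. Let $w$ be the posterior probability of this orbit and $E'$ the posterior expectation given the orbit. The unique Bayes estimate solves
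$$(1-w)(\hat\Sigma-I_p)+wE'(\Sigma^{-1}\hat\Sigma\Sigma^{-1}-\Sigma^{-1})=0.$$
For $\lambda=(4,\dots,4)$ the solution is scalar and lies between $I_p$ and $4I_p$. For nearby $\lambda$ it is therefore bounded and positive definite, uniformly in $S$. By uniqueness it is equivariant and admissible.

Fix $S$ with distinct eigenvalues and let $\varepsilon\to0$. Then $w\to0$ and
$$\hat\Sigma=I_p+wE'(\Sigma^{-1}-\Sigma^{-2})+O(w^2).$$
The function $x^{-1}-x^{-2}$ is strictly decreasing for $x>2$. By Lemma 3.1, for small $\varepsilon$ the order is strictly reversed at $S$, and hence in a neighborhood of $S$. QED.

## 4. Properties of the sample subspaces.

Fix $1\le k<p$ and assume $\lambda_k>\lambda_{k+1}$. Let $P$ and $\hat P_k$ be the projections on the first $k$ columns of $V$ and of $R$. An estimate is now an orthogonal projection $\hat P$ of rank $k$. Let $\theta_1,\dots,\theta_k$ be the principal angles between the ranges of $P$ and $\hat P$. For $1\le r\le k$ consider the losses
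$$e_r(\sin^2\theta_1,\dots,\sin^2\theta_k),\qquad \binom kr-e_r(\cos^2\theta_1,\dots,\cos^2\theta_k), \tag{4.1}$$
$$e_r(\Sigma P)-e_r(\Sigma\hat P). \tag{4.2}$$

For $r=1$, both losses in (4.1) equal $\operatorname{tr}(\hat P-P)^2/2$, and (4.2) is the excess reconstruction error. For $r=k$, the second loss in (4.1) is one minus the squared vector correlation of the two subspaces, and (4.2) is the shortfall in generalized variance.

**Theorem 4.1.** (minimax property). In a zonal model take any nonnegative combination of the losses (4.1) and (4.2). Then $\hat P_k$ minimizes the average risk on every orbit. It is minimax on every union of orbits, and it has uniformly smallest risk among equivariant estimators. If some loss with $r=1$ has positive weight and $\ell_k>\ell_{k+1}$ almost surely, then $\hat P_k$ is also admissible.

**Proof.** Let $g_J=1\{J\subset[k]\}$. Up to constants, the three losses are $e_r((I_p-P)\hat P)$, $-e_r(P\hat P)$ and $-e_r(\Sigma\hat P)$. By the Cauchy–Binet formula they equal $-f^tD_r(V^tZ)g$ with, respectively,
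$$f_I=-1\{I\cap[k]=\emptyset\},\qquad f_I=1\{I\subset[k]\},\qquad f_I=\prod_{i\in I}\lambda_i.$$
All these vectors are decreasing, so the loss is ordered. The rearrangement of every estimator is $\hat P_k$, and Theorem 3.1 gives the first assertion. The next two follow because equivariant estimators, including $\hat P_k$, have constant risk on orbits.

For $r=1$ the posterior loss is a constant minus $\sum_jm_j(R^t\hat PR)_{jj}$, where $m=M_1^tf$. Lemma 3.1 gives $m_k>m_{k+1}$, so $\hat P_k$ is the unique Bayes estimator on each orbit. The densities (3.1) are positive, so it is admissible. QED.

The simplest instance, model (a) with $r=1$, needs only Proposition 2.1 for minimaxity. It is the finite dimensional form of a question of Wahl (2020, section 1.3). The regression model uses the full strength of Theorem 2.1.

In model (d) the $\ell_j$ are the squared sample canonical correlations, and the columns of $XR$ are the sample canonical variates. Anderson's estimator of $\Theta$ under the constraint of rank $k$ is $\hat P_kX^tY$. When $\Theta$ has rank $k$, the target $P$ is the projection on its column space.

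**Corollary 4.1.** (reduced rank regression). In model (d) let $k\le\min(p-1,q)$. Under each of the losses (4.1) and (4.2), the reduced rank regression subspace is minimax among invariant procedures on every orbit with $\lambda_k>\lambda_{k+1}$. It is uniformly best among those which are also orthogonally equivariant. For $r=1$ it is admissible among invariant procedures. The rank of $\Theta$ may exceed $k$.

**Proof.** Since $n\ge p+q$, the matrix $S$ has almost surely $\min(p,q)$ distinct positive eigenvalues. Apply Theorem 4.1. QED.

Now let the $n\ge p+q$ rows of $(X,Y)$ be independent centered normal vectors with a common nonsingular covariance matrix. Suppose that exactly $k$ canonical correlations are nonzero, where $1\le k<p$. The corresponding population canonical variates of the first set, evaluated on the sample, span a subspace $\mathcal X\subset\mathbb R^n$. Consider rules which select a $k$-dimensional subspace of the column space of $X$, depend only on the column spaces of $X$ and $Y$, and commute with orthogonal transformations of $\mathbb R^n$.

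**Corollary 4.2.** (canonical variates). Among these rules, the span of the first $k$ sample canonical variates has uniformly smallest risk for estimating $\mathcal X$ under each loss (4.1), whatever the values of the nonzero canonical correlations.

**Proof.** Condition on $X$ and replace its columns by an orthonormal basis of their span. We obtain model (d), with $\Theta$ of rank $k$ and $\mathcal X$ the range of $X\Theta$. Each rule considered is invariant and orthogonally equivariant in this model. Apply Corollary 4.1 and integrate over $X$. QED.

Both corollaries concern invariant procedures, and the angles are measured in the metric of the observed design. We do not know whether Corollary 4.2 holds for angles measured in the population metric. Nor do we know whether Theorem 3.1 extends to the Fisher–Rao and Bures–Wasserstein losses.
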